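# LEARNING CANONICAL ACCEPTORS OF STRICTLY TESTABLE LANGUAGES: ONE ORDER IN LINEAR TIME, ALL ORDERS IN O(n log n) TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For each order $k$, a positive sample $R$ determines a smallest $k$-Testable Language in the Strict Sense ($k$-TLSS) containing it. García, Vidal and Oncina showed that a deterministic automaton for this language can be inferred in $O(kn\log m)$ time, where $n$ is the size of $R$ and $m$ is the number of permitted segments. Their automaton need not be minimal. We give a deterministic algorithm that infers the **minimal** automaton in $O(n)$ time, with no dependence on $k$ or on the size of the alphabet. This bound is optimal. We also give a randomized algorithm, whose answers are always correct, that represents the minimal automata of **all orders together** and counts the states of each in $O(n\log n)$ total time. Written out, these automata can have $\Theta(n^2)$ states in all. Given positive and negative samples, the consistent order whose automaton has the fewest states can therefore be found in $O(n\log n)$ time.

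## 1. INTRODUCTION.

For fixed $k$, the class of $k$-TLSS's is identifiable in the limit from positive data. The standard learner is the $k$-TSSI algorithm of García, Vidal and Oncina [7], [8]. It runs in $O(kn\log m)$ time [8, Theorem 6.1] and, as its authors observe, leaves minimization to a separate step. Suffix sorting now allows the same automaton to be built in linear time. To our knowledge, however, the best worst-case bound for obtaining the minimal automaton, or **canonical acceptor**, has remained $O(n\log n)$ for each value of $k$ (see Section 9).

This paper removes the logarithm for a single order (Theorem 5.1). It then shows that $O(n\log n)$ time suffices for the whole range of orders (Theorem 7.1), where treating them one at a time takes at least quadratic time in the worst case. The whole range matters when $k$ is unknown, because the size of the canonical acceptor is not monotone in $k$.

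Informally, the first algorithm merges equivalent states in decreasing order of the length of their common suffix. Each unsuccessful inspection of a transition can be charged to a different position of the sample. The second algorithm names every residual language by a string. Only $O(n)$ names have to be constructed over all orders, and the other names are prefixes of these.

## 2. THE SMALLEST k-TLSS AND ITS ACCEPTORS.

Let $R$ be a finite set of words containing a nonempty word. Put $n=\sum_{x\in R}(|x|+1)$ and $\lambda=\max_{x\in R}|x|$. Throughout, $k\ge2$, $K=k-1$, and $e$ is the empty word.

The smallest $k$-TLSS containing $R$ is denoted $l_k(R)$. A word shorter than $K$ belongs to it iff it belongs to $R$. Any other word belongs to it iff its prefix of length $K$ begins a word of $R$, its suffix of length $K$ ends a word of $R$, and each of its segments of length $k$ occurs in a word of $R$. This is the description by test vectors in [8, Section 3].

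Let $\mathrm{suf}_j(u)$ be the suffix of $u$ of length $\min(j,|u|)$. A **position** is a pair $(x,t)$ with $x\in R$ and $0\le t\le|x|$, so there are $n$ positions. Put
$$q(x,t)=\mathrm{suf}_K(x[1..t]).$$

The automaton $A_k$ produced by $k$-TSSI has the words $q(x,t)$ as its states. The initial state is $e$, the final states are the $q(x,|x|)$, and the transitions are
$$\delta(q(x,t),x[t+1])=q(x,t+1).$$
It accepts $l_k(R)$ [8, Theorem 4.1]. For $K\ge\lambda$ it is the prefix tree of $R$, also denoted $A_\infty$. We may therefore assume $1\le K\le\lambda$.

The **residual** of a state is the set of words leading from it to a final state. All residuals of $A_k$ are nonempty. We write $u\sim v$ when $u$ and $v$ have the same residual; they then have transitions on the same letters. The canonical acceptor, taken without a rejecting sink, is $M_k=A_k/{\sim}$. A **dead end** is a state without outgoing transitions. Its residual is $\{e\}$.

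We use a word RAM, and letters are integers bounded by a polynomial in $n$. Radix sorting reduces them to the range $1,\dots,n$. The following published tools will be used.

**Fact 2.1** [3], [12], [13]. In $O(n)$ time one can sort the suffixes of the sample words, build their suffix tree, and prepare constant-time queries for the longest common prefix of two suffixes. The same applies to the reversed words.

**Fact 2.2** [5]. After one initialization in $O(n)$ time, any collection of lists of nonnegative integers of magnitude $O(n)$ can be divided into groups of equal lists in time linear in its total size.

**Fact 2.3** [15]. The equivalence of states of a partial deterministic automaton with $b$ states and transitions in all, with labels in $1,\dots,b$, can be computed in $O(b\log(b+1))$ time.

**Fact 2.4** [9]. A growing collection of strings of integers, of total length $n^{O(1)}$, can be maintained as follows. Adding a one-symbol string, the concatenation of two members, or the two parts of a split member takes $O(\log n)$ time with high probability and preserves the arguments. Comparing two members lexicographically, or finding the length of their longest common prefix, takes constant time. The answers are always correct.

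Facts 2.3 and 2.4 are not needed for the linear-time algorithm.

## 3. EQUIVALENT STATES WITH A COMMON SUFFIX.

For $0\le\ell\le K$ and states $u,v$ of $A_k$, define
$$u\equiv_\ell v\quad\text{iff}\quad u\sim v\ \text{ and }\ \mathrm{suf}_\ell(u)=\mathrm{suf}_\ell(v).$$
The classes of this relation are the **$\ell$-classes**. The relation $\equiv_K$ is equality, $\equiv_0$ is $\sim$, and $\equiv_{\ell+1}$ refines $\equiv_\ell$. A state shorter than $\ell$ is alone in its $\ell$-class.

If $\ell<K$ and $\delta(u,a)$ is defined, then
$$\mathrm{suf}_{\ell+1}(\delta(u,a))=\mathrm{suf}_\ell(u)\,a.\tag{3.1}$$
Thus $u\equiv_\ell v$ implies $\delta(u,a)\equiv_{\ell+1}\delta(v,a)$. In particular, every quotient $B_\ell=A_k/{\equiv_\ell}$ is deterministic. The **row** of a state of $B_\ell$ consists of its finality bit and its list of pairs (letter, successor), sorted by letter.

**Lemma 3.1.** Let $\ell<K$. Two states of $B_{\ell+1}$ that are not dead ends lie in the same $\ell$-class iff they have the same row.

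*Proof.* Necessity has just been shown. Conversely, suppose the rows are equal and choose representatives $u,v$. They agree on finality and have equivalent successors on the same letters, so $u\sim v$. For at least one letter $a$ we have $\delta(u,a)\equiv_{\ell+1}\delta(v,a)$. By (3.1), $\mathrm{suf}_\ell(u)=\mathrm{suf}_\ell(v)$. ■

For $\ell<K$, call an $\ell$-class **compound** if it contains at least two $(\ell+1)$-classes. This property passes along every transition.

**Lemma 3.2.** Let $\ell\le K-2$. If the $\ell$-class of $u$ is compound and $\delta(u,a)$ is defined, then the $(\ell+1)$-class of $\delta(u,a)$ is compound.

*Proof.* Choose $v\equiv_\ell u$ with $\mathrm{suf}_{\ell+1}(v)\ne\mathrm{suf}_{\ell+1}(u)$. Then $\delta(v,a)$ is defined and $\delta(v,a)\equiv_{\ell+1}\delta(u,a)$. By (3.1), applied with $\ell+1$, these two states have different values of $\mathrm{suf}_{\ell+2}$. ■

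## 4. INFERENCE ALGORITHM.

Lemma 3.1 says which states to merge, and Lemma 3.2 says where to look for them.

**k-CAN algorithm**

**Input:** a sample $R$ and an order $k$, with $1\le K=k-1\le\lambda$.

**Output:** the canonical acceptor $M_k$.

**Method**

```
B := A_k;
for ℓ := K-1 downto 0                          // round ℓ //
    scan the transitions of B that enter a state formed by a merge
        in the preceding round (all transitions if ℓ = K-1);
    group by row the states that are not dead ends and have had
        all their outgoing transitions scanned in this round;
    group by suf_ℓ the dead ends whose words have length at least ℓ;
    merge each group of two or more states into one state
end for
return B
end k-CAN
```

**Example 1.** Let $R=\{acd,bcd\}$ and $k=3$. The states of $A_3$ are $e,a,b,ac,bc,cd$. Round 1 merges $ac$ with $bc$. Round 0 scans the two transitions entering the new state and merges $a$ with $b$.

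**Theorem 4.1.** The $k$-CAN algorithm returns $M_k$.

*Proof.* We show by induction that round $\ell$ transforms $B_{\ell+1}$ into $B_\ell$. The states formed by merges in that round are then exactly the compound $\ell$-classes.

Each group formed by rows lies within one $\ell$-class, by Lemma 3.1. Conversely, take a compound $\ell$-class that does not consist of dead ends. All transitions leaving its $(\ell+1)$-classes are scanned: this holds by definition in the first round, and by Lemma 3.2 in later rounds. By Lemma 3.1 these classes are placed in one group.

Dead ends are equivalent to each other and to no other state, so they are also grouped correctly. Finally, $B_0=M_k$. ■

## 5. COMPLEXITY OF THE INFERENCE ALGORITHM.

A single transition may be scanned in many rounds. Nevertheless, the total is linear.

**Lemma 5.1.** The $k$-CAN algorithm makes at most $4n$ scans of transitions.

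*Proof.* The automaton $A_k$ has at most $n$ transitions, so the first round makes at most $n$ scans. Consider a transition $(C,a)$ of $B_{\ell+1}$ scanned in a round $\ell\le K-2$.

a) Suppose $C$ is merged in this round. Its group has $g\ge2$ states, each with the same number $d$ of outgoing transitions. The group accounts for $gd$ scans, and merging it removes $(g-1)d\ge gd/2$ transitions. There are therefore at most $2n$ scans of this kind.

b) Suppose $C$ is not merged. Then $C$ is an $\ell$-class that is not compound, while its $a$-successor is a compound $(\ell+1)$-class. Choose a position $(x,t)$ with $q(x,t)\in C$ and $x[t+1]=a$. The $(\ell+1)$-class of $q(x,t+1)$ has more than one member, so $t+1\ge\ell+1$. Charge the scan to the position $(x,s)$, where $s=t-\ell$.

Within one round, $(x,s)$ determines $t$, and hence $(C,a)$. Suppose that $(x,s)$ is charged in two rounds $\ell<\ell'\le K-2$. The charge in round $\ell$ says that the $(\ell+1)$-class of $q(x,s+\ell+1)$ is compound. Applying Lemma 3.2 along $x$, we find that the $\ell'$-class of $q(x,s+\ell')$ is compound. The charge in round $\ell'$ says that it is not. Hence no position is charged twice, and there are at most $n$ scans of this kind. ■

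**Theorem 5.1.** For every $R$ and $k$, the canonical acceptor of $l_k(R)$ can be inferred deterministically in $O(n)$ time and space. The constant is independent of $k$ and of the size of the alphabet.

*Proof.* Sort the positions by the reversals of the words $x[1..t]$, using Fact 2.1. Positions with the same state are consecutive. Two neighbours have the same state iff their words are equal or share a suffix of length $K$. This numbers the states. A radix sort of the transitions removes duplicates and orders each row, so $A_k$ is built in $O(n)$ time.

For each state of $B$, keep its row, its out-degree, a representative, and a doubly linked list of incoming transitions. Counters, reset only at the states touched in the round, detect the states whose transitions have all been scanned. Their rows have total size proportional to at most the number of scans, and Fact 2.2 groups them within that bound.

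Distinct dead ends $u$ of $A_k$ are suffixes of distinct sample words, so their values $|u|+1$ sum to at most $n$. Fact 2.1 numbers all their suffixes, with equal numbers for equal words. A dead end $u$ is first considered in round $\min(|u|,K-1)$. Grouping dead ends therefore costs $O(n)$ in all.

To merge a group, retain one state and delete the outgoing transitions of the others. After all deletions of the round, redirect the remaining transitions that enter discarded states. Each transition is deleted at most once. Each redirected transition is scanned in the next round, except for at most $n$ redirections in the last round. Lemma 5.1 completes the proof. ■

The bound is optimal: if $R$ is one word with distinct letters, then $M_k$ has $n$ states.

## 6. NAMES FOR THE RESIDUALS.

If $R=\{a^j\}$ and $2\le k\le j$, then $M_k$ has $k$ states. Writing out all the canonical acceptors can thus take $\Omega(n^2)$ time. We now prepare an implicit representation.

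A state of $A_k$ is **long** if its length is $K$, and **short** otherwise. Successors of long states are long. A state is **thin** if it is not final and has exactly one outgoing transition. A long state that is not thin is **special**.

The **height** of a state is the supremum of the lengths of the words in its residual. A **fork** is a state from which two different letters lead to states of infinite height. If $p$ is neither a fork nor a dead end, its **main letter** is the least letter leading to a successor of greatest height. That successor is denoted $\mu(p)$. All other successors of such a state have finite height.

Thinness, height, forks and main letters depend only on the residual. Hence $\mu$ induces a partial map on the $\sim$-classes. A class on a cycle of this map is reached by arbitrarily long words, so it contains a long state. A cycle cannot be entirely thin, since residuals are nonempty. On each cycle we may therefore choose one class containing a special state.

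The **anchors** are these chosen classes, the classes of forks, and the class of dead ends. Give each anchor its own symbol, using the same symbol for the dead ends of every order. Let $S\mapsto\langle S\rangle$ be an injective coding of strings by integers, common to all orders, and let $*$ be a symbol that is not a code. Define:

- $\mathrm{sig}(p)$ is the finality bit of $p$ followed by the pairs $a,\langle N(\delta(p,a))\rangle$, in increasing order of $a$.
- If $p$ has a main letter, $\mathrm{tag}(p)$ is the code of the string obtained from $\mathrm{sig}(p)$ by replacing the entry after the main letter with $*$.
- The **name** $N(p)$ is the symbol of the class of $p$ if that class is an anchor. Otherwise $N(p)=N(\mu(p))\,\mathrm{tag}(p)$.

This recursion is well founded. Names of states of finite height are defined by induction on height. These determine all tags. The remaining names are defined by induction on the number of $\mu$-steps to an anchor.

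**Lemma 6.1.**

a) For states $p,p'$ of $A_k$, the conditions $p\sim p'$, $N(p)=N(p')$ and $\mathrm{sig}(p)=\mathrm{sig}(p')$ are equivalent.

b) Names have length at most $n$, and every nonempty prefix of a name in $A_k$ is a name in $A_k$.

c) The name of a finite residual does not depend on $k$.

*Proof.* Equivalent states have equal names by construction. For the converse, use induction on $p$ in the order in which names are defined. Equal names of length one denote the same anchor. Longer equal names give equal tags and equal names for the main successors. The two states then agree on finality and on outgoing letters, and corresponding successors are equivalent by induction. The assertion about signatures follows.

The nonempty prefixes of $N(p)$ are the names of $p,\mu(p),\dots$ up to the first anchor, and these classes are distinct. This proves b). For c), the only anchor reachable from a state of finite height is the class of dead ends. ■

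We shall need to append many tags at once, which requires care on the cycles. For a chosen class with symbol $c$, define the nonempty string $\gamma_c$ by
$$N(\mu(c))\,\mathrm{tag}(c)=c\gamma_c .$$
If $S=c\gamma_c^{\,i}S'$ with $i\ge0$ maximal, put $\mathrm{red}(S)=cS'$. If $S$ does not begin with the symbol of a chosen class, put $\mathrm{red}(S)=S$.

**Lemma 6.2.** Suppose $\mu(p_i)=p_{i-1}$ for $1\le i\le j$. Then
$$N(p_j)=\mathrm{red}\big(N(p_0)\,\mathrm{tag}(p_1)\cdots\mathrm{tag}(p_j)\big).$$
Moreover, for each $i$, either $N(p_i)$ is a prefix of $N(p_j)$ or $p_i$ is equivalent to a long state.

*Proof.* For a state $p$ with a main letter, the string $N(\mu(p))\,\mathrm{tag}(p)$ determines $\mathrm{sig}(p)$. It therefore equals $c\gamma_c$ exactly when $p$ is in the chosen class $c$. Thus $c\gamma_c$ is not a name and, by Lemma 6.1 b), no name begins with it. The successive names are obtained from $N(p_0)$ by appending the tags one at a time and replacing the whole string by $c$ whenever it becomes $c\gamma_c$. This is the operation red.

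If none of $p_{i+1},\dots,p_j$ lies in an anchor, then $N(p_i)$ is a prefix of $N(p_j)$. Otherwise that anchor has a main letter, so it lies on a cycle. The class of $p_i$ lies on the same cycle and therefore contains a long state. ■

The short states may branch too often to be visited at every order. The next lemma shows that most of them retain the tags they have in the prefix tree.

Write $N_\infty$, $\mathrm{sig}_\infty$ and $\mathrm{tag}_\infty$ for the values in $A_\infty$. The main transitions of $A_\infty$ partition its nodes into paths $\pi_x$, one ending at each leaf $x$. For every node of $\pi_x$, the word $x$ is a longest sample word extending that node.

Fix $K$. A node is **settled** if it lies on a path $\pi_x$ with $|x|<K$. Let $r_K$ be the number of sample words of length at least $K$, and let $U_K$ be the set of their prefixes of length at most $K$. Every short state is either settled or in $U_K$.

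**Mark** the nodes of $U_K$ of length $K$, the nodes of $U_K$ that begin a path, and the parents of the latter. The root is marked, and there are at most $3r_K$ marked nodes.

**Lemma 6.3.**

a) A settled node has the same residual and name in $A_k$ as in $A_\infty$.

b) Let $p\in U_K$ be short. Its children outside $U_K$ are settled, and in $A_k$ they have smaller height than each of its children in $U_K$.

c) An unmarked $p\in U_K$ has exactly one child in $U_K$, namely the next node on its path. In $A_k$ this child is $\mu(p)$, and $\mathrm{tag}(p)=\mathrm{tag}_\infty(p)$.

*Proof.* A short state has the same finality and transitions as in the prefix tree. All descendants of a settled node are short, so a) follows from Lemma 6.1 c).

A child of $p$ outside $U_K$ extends to no sample word of length at least $K$. It is therefore settled and has height less than $K-|p|-1$. A child in $U_K$ has height at least $K-|p|-1$. This proves b).

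An unmarked $p$ is short, and the next node on its path is in $U_K$. Any other child in $U_K$ would begin a path and cause $p$ to be marked. The remaining assertions follow from a) and b). ■

## 7. INFERENCE FOR ALL VALUES OF k.

Let $b_K$ be the number of special states of $A_k$ plus the number of transitions leaving them.

**Lemma 7.1.** We have $\sum_K(b_K+r_K)=O(n)$. In $O(n\log n)$ time one can list the special states and their transitions for every $K$, with an occurrence of each, and prepare the following query. Given $K$ and a position $(x,t)$ with $t\ge K$, find in $O(\log n)$ time the least $t'\ge t$ for which $q(x,t')$ is special, and identify that state.

*Proof.* Clearly $\sum_Kr_K\le n$. Call a segment *explicit* if it ends a sample word or is followed in the sample by two different letters. The nonempty explicit segments are the non-root nodes of the suffix tree, taken without end markers and with every suffix retained as a node. Those of length $K$ are the special states of $A_k$, and their transitions correspond to the tree edges leaving them. This gives the bound and the lists.

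Let $\rho(x,t)$ be the length of the longest explicit suffix of $x[1..t]$. A suffix of an explicit segment is explicit. Hence $q(x,t)$ is special iff $\rho(x,t)\ge K$.

In the order of positions used in Theorem 5.1, the end positions of a segment form an interval. Binary search with Fact 2.1 finds the intervals of all explicit segments in $O(n\log n)$ time. A sweep with a priority queue then computes every $\rho(x,t)$.

For each $x$, store the values $\rho(x,t)$ in a balanced tree with subtree maxima. This finds $t'$, which exists because $\rho(x,|x|)=|x|\ge K$. A binary search among the disjoint intervals of the explicit segments of length $K$ identifies the state. ■

**Theorem 7.1.** There is a randomized algorithm, always correct, that takes $O(n\log n)$ time and produces:

a) the number of states of $M_k$ for every $k$;

b) a representation from which any $M_k$ can be written out in $O(|M_k|\log n)$ time, where $|M_k|$ counts states and transitions.

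The time bounds hold with high probability.

*Proof.* Keep all names and signatures in the structure of Fact 2.4. Assign codes $\langle S\rangle$ on demand, using a balanced search tree of strings and an array for decoding. A symbol can be read by splitting it off and looking it up among the one-symbol strings created so far. All strings will have length $O(n)$, so each of these *operations* takes $O(\log n)$ time.

The function red needs $O(1)$ operations. For an argument $cS$, first test whether $\gamma_c$ is a prefix of $S$. If not, the exponent is zero. If $S=\gamma_cS_1$, the maximal exponent is $1+\lfloor d/|\gamma_c|\rfloor$, where $d$ is the length of the longest common prefix of $S$ and $S_1$.

**Preparation.** Apply Lemma 7.1. Compute the paths $\pi_x$ and all values $N_\infty$ and $\mathrm{sig}_\infty$ from the leaves upwards, and sort the leaves by length. The tag of a thin state depends only on its letter $a$; call it $\theta(a)$. For each $x\in R$, store $\theta(x[|x|])\cdots\theta(x[1])$. This takes $O(n\log n)$ time.

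Now treat $K=1,\dots,\lambda$ in turn. We show that Steps 1–3 cost $O((b_K+r_K)\log n)$.

**1. The classes of special states.** Extend each transition leaving a special state through thin states until it reaches a special state. Every occurrence of a thin state continues with its unique letter. Thus one query of Lemma 7.1 finds the end of this arc, and its label is a segment of the sample. Number the labels by sorting them with Fact 2.1. Regarding these numbers as letters gives a deterministic automaton of size $b_K$ on the special states.

Its state equivalence is the restriction of $\sim$. In one direction, expanding the labels recovers the residuals. In the other, suppose $u\sim v$. Arcs from $u$ and $v$ with the same first letter have the same label and equivalent ends, because thinness and the letter of a thin state depend only on its residual.

Compute the quotient by Fact 2.3. A class has infinite height iff it reaches a cycle. The other heights are lengths of longest paths in an acyclic graph, with arcs weighted by label length. We thus obtain the forks, the main arcs and their cycles in time $O(b_K)$. Choose a class on each such cycle and assign symbols to the anchors found.

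**2. Names of long states.** Let $t\ge K$, and let $t'$ be as in Lemma 7.1. No thin state lies in an anchor, so
$$N(q(x,t))=N(q(x,t'))\,\theta(x[t'])\cdots\theta(x[t+1]).\tag{7.1}$$
Once the first factor is known, this takes $O(1)$ operations. The height of $q(x,t)$ is that of $q(x,t')$ plus $t'-t$.

Name the classes of special states in the order in which names were defined, using (7.1) for the successors that are needed. Then compute the names of all their successors, their signatures, and the strings $\gamma_c$. Enter the forks in a dictionary for this order, indexed by signature. This takes $O(b_K)$ operations.

**3. Names of marked nodes.** Obtain the marked nodes from the leaves of length at least $K$, and sort them along their paths. Process them by decreasing length. A node of length $K$ is named by (7.1).

Let $p$ be a shorter marked node. For each child $p'\in U_K$, let $p''$ be the first marked node at or below $p'$ on its path. It exists because the path contains a node of length $K$, and it has already been processed. A split gives the string $S$ with $N_\infty(p')=N_\infty(p'')S$. Lemmas 6.2 and 6.3 c) give
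$$N(p')=\mathrm{red}(N(p'')S).$$
The height of $p'$ is that of $p''$ plus $|S|$.

By Lemma 6.3, $\mathrm{sig}(p)$ differs from $\mathrm{sig}_\infty(p)$ only in the entries for these children. Replace those entries, using $O(1)$ operations for each. The settled children need not be visited. By Lemma 6.3 b), the heights just computed also tell whether $p$ is a fork and, if it is not, give its main letter.

If $p$ is a fork, look up its signature in the dictionary, and enter it with a new anchor symbol if it is absent. This is correct by Lemma 6.1 a). Otherwise compute $\mathrm{tag}(p)$ and put
$$N(p)=\mathrm{red}(N(\mu(p))\,\mathrm{tag}(p)).$$
Each child considered is either marked or follows a marked node on its path. The step therefore takes $O(r_K)$ operations.

**4. The number of states.** Let $G_K$ consist of the names computed in Steps 2 and 3, together with $N_\infty(p)$ for the first node $p$ of each path $\pi_x$ with $|x|<K$. We claim that the nonempty prefixes of the members of $G_K$ are exactly the names in $A_k$.

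They are names by Lemmas 6.1 b) and 6.3 a). For the converse, consider each kind of state.

- The names of special states and marked nodes belong to $G_K$.
- For a thin long state $q(x,t)$, take the least $t_0\ge K$ such that $q(x,t_0),\dots,q(x,t)$ are all thin. Then $q(x,t_0)$ is marked or is a successor of a special state. Its name is in $G_K$ and, by (7.1), has $N(q(x,t))$ as a prefix.
- The name of a settled node is a prefix of the name of the first node of its path.
- An unmarked node of $U_K$ lies between some $p'$ and $p''$ of Step 3. By Lemma 6.2, its name is a prefix of $N(p')$ or is the name of a long state.

This proves the claim. By Lemma 6.1 a), the number of states of $M_k$ is the number of distinct nonempty prefixes of $G_K$. That number is the sum of the lengths of the members, minus the sum of the lengths of the longest common prefixes of lexicographic neighbours.

Maintain $G_K$ in a balanced search tree together with this quantity. An insertion or deletion costs $O(\log n)$. The name associated with a settled path is inserted once and retained for all later orders. The other $O(b_K+r_K)$ names are inserted for the current order and then deleted, with multiplicities recorded. By Lemma 7.1, all four steps take $O(n\log n)$ time over all orders. This proves a).

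For b), retain $N(e)$ and the signatures of the anchors for every order. The finality and transitions of any other class can be read from its name: the last symbol encodes its signature, with $*$ standing for the name with that last symbol removed. A search from $N(e)$ therefore writes out $M_k$ using $O(1)$ operations per state and transition. ■

## 8. IDENTIFICATION IN THE LIMIT WHEN k IS UNKNOWN.

Let $R^-$ be a finite negative sample disjoint from $R$. In this section $n$ is the size of both samples together. An order $k$ is **consistent** if $l_k(R)\cap R^-=\emptyset$. The procedure of [8, Section 5] uses the least consistent order. This need not give the smallest automaton.

**Example 2.** For $R=\{aa,ac,ba,bc\}$, the four states $e,a,b,c$ of $A_2$ are pairwise inequivalent, whereas $M_3$ has three states.

**Theorem 8.1.**

a) The least consistent order and its canonical acceptor can be computed deterministically in $O(n)$ time.

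b) An acceptor $M_k$ with the fewest states among all consistent orders can be computed in $O(n\log n)$ time with high probability.

Over a finite alphabet, either choice identifies in the limit, from a complete presentation, every language that is a $k$-TLSS for some $k$.

*Proof.* For $y\in R^-$, let $i(y)$ be the length of its longest prefix that begins a word of $R$. Let $f(y)$ be the length of its longest suffix that ends a word of $R$. Let $g(y)$ be the length of its shortest segment absent from $R$, or $\infty$ if there is none. Since $y\notin R$, the definition of $l_k(R)$ gives
$$y\in l_k(R)\quad\text{iff}\quad k<\min\{i(y)+2,\ f(y)+2,\ g(y)\}.$$
The consistent orders are therefore the $k\ge k_0$, where $k_0$ is the maximum of 2 and these minima.

Sort the suffixes of both samples together. Comparing a negative suffix with the nearest positive suffix on either side gives its longest prefix occurring in $R$. Then $g(y)$ is one more than the least such length among the suffixes of $y$ that are not matched entirely. The same comparison restricted to whole words gives $i(y)$, and reversal gives $f(y)$. Thus $k_0$ is found in $O(n)$ time. Theorem 5.1 gives a). For b), select the order by Theorem 7.1 a) and then apply Theorem 5.1.

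Identification by the first choice is shown in [8, Section 5]. For the second, let the target $L$ be a $k$-TLSS whose canonical acceptor has $s$ states. Eventually $l_k(R)=L$ [8, Theorem 5.1], and from then on every hypothesis has at most $s$ states. There are finitely many languages with such acceptors. Each one other than $L$ is eventually contradicted by the presentation. ■

## 9. RELATED WORKS.

The long states of $A_k$ form the de Bruijn graph of the sample. Cazaux, Lecroq and Rivals [6] construct this graph, and its version with unbranched paths contracted, from a suffix index in linear time. Our construction of $A_k$ and the contraction in Step 1 use these established ideas. Boucher et al. [4] represent the de Bruijn graphs of all orders up to a given bound in one structure. Neither work identifies equivalent states.

Minimizing $A_k$ by Hopcroft's method [11], in the version for partial automata [15], gives the bound $O(n\log n)$ per order mentioned in Section 1. Revuz [14] obtains linear time for acyclic automata by numbering signatures from the leaves upwards, as we do for finite residuals.

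The closest precedent for $k$-CAN is the algorithm of Béal and Crochemore [2], which also merges states with equal rows. For an irreducible local automaton with $s$ states, $d$ transitions and $s'$ states after minimization, it takes $O(\min\{d(s-s'+1),\,d\log s\})$ time. Our linear bound comes from the schedule by suffix length and the charge to sample positions in Lemma 5.1.

Alanko, Cotumaccio and Prezza [1] minimize Wheeler automata, which include de Bruijn graphs, in linear time. Their output is minimal among Wheeler automata. It identifies only consecutive equivalent states with the same incoming letter, and is in general larger than $M_k$. In Example 1 it keeps $a$ and $b$ apart.

The string structure used in Section 7 is due to Gawrychowski et al. [9]. The last argument of Section 8 is the usual one for identification by enumeration [10].

## 10. CONCLUDING REMARKS.

The canonical acceptor of the smallest $k$-TLSS containing a sample can be inferred in time proportional to that of reading the sample. One further logarithmic factor suffices to represent the canonical acceptors of all orders and to select the smallest consistent one. Two questions remain open. The first is whether Theorem 7.1 holds with deterministic linear time. The second is whether $A_k$ can be minimized in time linear in its own size when it is much smaller than every sample that generates it.
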